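\documentclass{article}
\usepackage{amsmath,amssymb,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}{\noindent{\bf Proof}:}{\hfill$\Box$\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}

\title{\bf The Singular Values of Convolutional Layers\\ Without One SVD per Frequency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A circular convolutional layer with $m$ channels, a $k\times k$ kernel and an $n\times n$ input has $n^2m$ singular values. The standard method finds them with one $m\times m$ SVD per frequency, at a cost of order $n^2m^3$. We show that, for every kernel and every fixed $\delta>0$, all of them can be found to within $\eps$ times the operator norm using $O((n^2m+k^2m^3)(nm/\eps)^\delta)$ expected bit operations. At any inverse polynomial accuracy, this is almost linear in the size of the output once $n\ge km$. The operator norm, and the kernel obtained by clipping the singular values, cost only $O((n^2+k^2m^\omega)(nm/\eps)^\delta)$, where $\omega$ is a feasible exponent for matrix multiplication.
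\end{abstract}

\section{Introduction}

How much a layer of a deep network can amplify or damp a signal, in the forward or the backward pass, is determined by its singular values. They are therefore used to monitor training, to regularize, and to bound Lipschitz constants. The matrix of a convolutional layer is too large to decompose directly. Sedghi, Gupta and Long (2019) showed that it splits into one small matrix per spatial frequency, and that these can be decomposed separately. However, a $3\times3$ kernel generates all $n^2$ of the small matrices from only nine. This paper shows that most of the work of decomposing them can be shared.

We use the model of Sedghi et al. The input and the output are $m\times n\times n$ tensors, the stride is $1$, and offsets wrap around the edges.\footnote{Unequal numbers of channels are handled by adding zero channels. A stride that divides $n$ is handled by regrouping pixels into channels; see Senderovich et al.\ (2022).} The kernel $K$ consists of a real $m\times m$ matrix $K_p$ for each offset $p\in\{0,\dots,k-1\}^2$, where $k\le n$. Let $M$ be the $n^2m\times n^2m$ matrix of the layer. A \emph{frequency} is a point $\theta\in\{0,\frac1n,\dots,\frac{n-1}n\}^2$, and we put
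\[
P(\theta)=\sum_p e^{2\pi\ii\langle p,\theta\rangle}K_p .
\]

\begin{theorem}[Sedghi et al.\ 2019]\label{t:sgl}
The multiset of singular values of $M$ is the union, over all frequencies $\theta$, of the multisets of singular values of $P(\theta)$.
\end{theorem}

The resulting algorithm takes $O(n^2m^2(m+\log n))$ time.

\paragraph{Summary of Results:}
Let $N=nm/\eps$. Let $\omega\in(2,3]$ be any number larger than the exponent of matrix multiplication over $\mathbb{Q}$; ordinary multiplication corresponds to $\omega=3$. Our main result, Theorem~\ref{t:main}, computes every singular value of every $P(\theta)$ to within $\eps\|M\|_2$ using
\begin{equation}\label{e:main}
O\Big(\big(n^2m+k^2m^{\omega}\min\{m,n/k\}^{3-\omega}\big)N^\delta\Big)
\end{equation}
expected bit operations, for any fixed $\delta>0$. Nothing is assumed about the kernel, so singular values may be repeated or clustered in any way.

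Apart from the factor $N^\delta$, the bound compares with earlier ones as follows.
\begin{itemize}
\item With ordinary multiplication, $n^2m^3$ becomes $n^2m+k^2m^3$. The first term is the size of the output. The second is the cost of $k^2$ ordinary SVDs. When $k$ divides $n$, at least $k^2/2$ of the matrices $P(\theta)$ can be prescribed independently, so the problem contains that many unrelated singular value problems.
\item With fast multiplication, one SVD per frequency costs $n^2m^\omega$. We gain a factor $\min\{m,n/k\}^{\omega-1}$ over this, whatever the value of $\omega$.
\item For $n\ge km$ the bound is $n^2m$, which is optimal. For example, when $m=n$ and $k$ is fixed, the cost falls from $n^5$ to $n^3$. One SVD per frequency would cost $n^{4.25}$ with the recent exponent $9/4$ (OpenAI, 2026), and $n^4$ with exponent $2$.
\end{itemize}
In Section~\ref{s:reg} we show that the operator norm, and the clipping step that Sedghi et al.\ use as a regularizer, each cost $O((n^2+k^2m^\omega)N^\delta)$.

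These results are asymptotic. The constants grow very quickly as $\delta$ decreases, and we report no experiments. The dependence on the accuracy is $\eps^{-\delta}$ instead of polylogarithmic, so the comparisons above concern $\eps\ge(nm)^{-O(1)}$. We do not compute singular vectors.

\paragraph{Related work:}
A version of Theorem~\ref{t:sgl} was also found by Bibi et al.\ (2019). Senderovich et al.\ (2022) extended it to strides and obtained savings for kernels of low tensor rank. For general kernels, the best published bound that we know for the whole spectrum is $O(n^2m^3)$ at fixed $k$, due to van Betteray et al.\ (2025), who remove the logarithmic term and keep the $n^2$ SVDs.

Other work asks for less. Delattre et al.\ (2023, 2024) compute the operator norm by repeated squaring. Singla and Feizi (2021) and Grishina et al.\ (2024) give upper bounds on it that need not be tight. Yi (2020) studies the limiting distribution of the singular values. One can also sample $P$ on a coarser grid, but accuracy $\eps$ for the whole spectrum calls for a mesh of order $\eps/k$, which saves nothing once $\eps<k/n$.

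Computer algebra offers another way to share work. One can expand $\det(\lambda I-P^*P)$ once (see Kaltofen and Villard, 2004; Villard, 2026) and then evaluate it at every frequency. This is attractive if arithmetic has unit cost. But each of the $n^2$ resulting polynomials generally has $m$ coefficients with on the order of $m$ bits, so writing them down takes on the order of $n^2m^2$ bit operations. We count bit operations throughout.

Several of our tools are borrowed. The recursion is modeled on hierarchical cuttings (Chazelle, 1993), and Lemma~\ref{l:pack} plays the role that the packing lemma of Haussler (1995) plays for set systems. Its proof combines radial isotropic position (Barthe, 1998; Forster, 2002), a classical bound on Hilbert functions (Macaulay, 1927), and a commutator estimate in the spirit of Voiculescu (1979). Formula (\ref{e:twogrid}) is the coarse correction of two-grid methods (Hackbusch, 1985). The witnesses in Lemma~\ref{l:split} are counted by the determinant argument used for linear bandits (Abbasi-Yadkori et al., 2011). Lemma~\ref{l:sign} is a standard quadrature (Stenger, 1993). To our knowledge, Lemmas~\ref{l:center}, \ref{l:pack}, \ref{l:split} and~\ref{l:multi} are new.

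\paragraph{Overview of the Analysis:}
The eigenvalues of a Hermitian matrix $G$ can be found by bisection from traces involving $((G-\lambda I)^2+\zeta I)^{-1}$. For a convolutional layer, this means inverting one positive definite matrix polynomial $A(\xi)$ at about $n^2m$ points $\xi=(\theta,\lambda)$ of $\R^3$.

We call two points close if the resolvents of $A$ at these points are close in Frobenius norm at every scale. Near a given center, $A^{-1}$ is a polynomial plus a matrix of low rank. The key fact is that about $R^3$ centers always suffice to make this rank about $m/R$, however the spectrum is clustered. The low-rank part can then be recovered from a compression of $A$ to a fixed subspace. Thus one problem of size $m$ becomes about $R^3$ problems of size about $m/R$, and each point goes to only one of them. Since $R^3(m/R)^3=m^3$, every level of the recursion costs about $m^3$ plus the number of points.

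\paragraph{Notation:}
We write $\|\cdot\|_2$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_j$ for the $j$th largest singular value. Errors in matrices are measured in operator norm. Time means bit operations. The kernel is given in fixed point, scaled so that its largest entry has modulus in $[1/2,1]$. Only $O(\log N)$ bits of each entry will be read.

Fix an integer $h\ge\max\{11,50/\delta\}$. A \emph{constant} may depend on $h$ and on constants chosen before it, but not on the input or on the following parameter $T$. Let $T$ be the least power of two with $T^{h^2}\ge2N$ and $T\ge T_0$, and let $R=T^h$. The constant $T_0$ is chosen last, large enough for the finitely many inequalities below that need $T$ to be large. Note that $R^{50}=O(N^\delta)$. The notation $O(\cdot)$ hides constants, and $\tO(\cdot)$ also hides powers of $\log T$.

For a matrix polynomial $F(\xi)=\sum_\alpha F_\alpha\xi^\alpha$ in $d\in\{2,3\}$ real variables, let $|F|=\sum_\alpha\|F_\alpha\|_2$. This norm is submultiplicative and bounds $\|F(\xi)\|_2$ on $[-1,1]^d$. For a positive integer $c$, we call $F$ \emph{$c$-short} if $\deg F\le c$, $|F|\le T^c$, and the real and imaginary parts of the entries of its coefficients are integer multiples of $T^{-c}$. \emph{Short} means $c$-short for a constant $c$. We use the same words for numbers and matrices, and coordinatewise for points. A \emph{line} is always parallel to the last coordinate axis.

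\section{Analysis}

Short $s\times s$ matrix polynomials, with $s\le T^{h^2}$, can be multiplied exactly in time $\tO(s^\omega)$. We need two other dense operations.

\begin{proposition}\label{p:dense}
Let $S$ be a short Hermitian $s\times s$ matrix with $s\le T^{h^2}$, and let $a$ be a constant.
\begin{enumerate}
\item[(a)] (Newton's iteration; Pan and Reif, 1985.) If $S\succeq T^{-a}I$, then $S^{-1}$ can be computed deterministically to within $T^{-a}$ in time $\tO(s^\omega)$.
\item[(b)] (Shah, 2025, building on Banks et al., 2023.) In expected time $\tO(s^\omega)$ one can find a short square matrix $\Omega$ and a short real diagonal matrix $D$ with $\|S-\Omega D\Omega^*\|_2\le T^{-a}$ and $\|\Omega^*\Omega-I\|_2\le1/2$.
\end{enumerate}
\end{proposition}

The algorithm cited in (b) has a small probability of failure. To remove it, ask for both inequalities in Frobenius norm, check them exactly, and repeat if necessary.

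\subsection{One center}

We begin by describing the inverse of a matrix polynomial around one point. A \emph{tame family of size $s$}, where $1\le s\le T^{h^2}$, is a pair $(A,X)$ with the following properties for a constant $c$. The $s\times s$ polynomial $A$ is $c$-short and has Hermitian coefficients, $X\subseteq[-1,1]^d$ is a nonempty set of $c$-short points, and
\[
A(\xi)\succeq T^{-c}I\qquad(\xi\in X).
\]
In particular $\log|X|=O(\log T)$.

Put $H=A-T^{-c}I$ and $J=2c+1$. For $0\le j\le J$ and $\xi\in X$, define
\[
t_j=T^{c+1-j},\qquad U_j(\xi)=t_j\big(H(\xi)+t_jI\big)^{-1}.
\]
Then $0\preceq U_j(\xi)\preceq I$ and $A^{-1}=T^cU_J$. We give $X$ the pseudometric
\[
\dist(\xi,\xi')=\Big(\sum_{j<J}\|U_j(\xi)-U_j(\xi')\|_F^2\Big)^{1/2}.
\]

\begin{lemma}\label{l:center}
Let $(A,X)$ be a tame family of size $s$, let $z\in X$, and let $a$ be a positive integer constant. In time $\tO(s^\omega)$ one can compute a short polynomial $W$ such that, for every $\xi\in X$, the matrix $I-W(\xi)A(\xi)$ is within $T^{-a}$ of a matrix of rank $O(T^4\dist(\xi,z)^2)$. The constants do not depend on $z$.
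\end{lemma}

\begin{proof}
We pass from each scale to the next. Whenever the inverse exists, let
\[
B(U)=\big(TI-(T-1)U\big)^{-1},\qquad \psi(U)=\frac{TB(U)-I}{T-1}.
\]
Checking on eigenvalues gives $\psi(U_j)=U_{j+1}$, and the resolvent identity gives
\begin{equation}\label{e:res}
\psi(U)-\psi(U')=T\,B(U)(U-U')B(U').
\end{equation}
Let $B_j=B(U_j(z))$, so that $\|B_j\|_2\le1$. With $\ell=2J+2c+a+1$, define
\[
\psi_j(\Delta)=U_{j+1}(z)+T\sum_{i=1}^{\ell}(T-1)^{i-1}(B_j\Delta)^iB_j .
\]
This is the truncated Neumann series of $\psi(U_j(z)+\Delta)$. Hence, for $\|\Delta\|_2\le T^{-2}$ and $T\ge4$,
\begin{equation}\label{e:neu}
\|B(U_j(z)+\Delta)\|_2\le\tfrac43,\qquad
\|\psi_j(\Delta)-\psi(U_j(z)+\Delta)\|_2\le\sum_{i>\ell}T^{-i}\le T^{-\ell}.
\end{equation}
Define polynomials in $\xi$ by
\[
W_0=\sum_{i=0}^{\ell}(-H/t_0)^i,\qquad W_{j+1}=\psi_j\big(W_j-U_j(z)\big).
\]

Fix $\xi\in X$ and let $r=4T^4\dist(\xi,z)^2$. We claim that, for $0\le j\le J$,
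\[
W_j(\xi)=U_j(\xi)+E_j+L_j,\qquad\|E_j\|_2\le T^{2j-\ell},\qquad\rank L_j=O(r).
\]
For $j=0$ this holds with $L_0=0$, because $\|H(\xi)/t_0\|_2\le1/T$. Suppose it holds for some $j<J$. At most $r$ singular values of $U_j(\xi)-U_j(z)$ exceed $T^{-2}/2$. So this matrix equals $\Delta+L$ with $\|\Delta\|_2\le T^{-2}/2$ and $\rank L\le r$. Note that $\|\Delta+E_j\|_2\le T^{-2}$. Now $W_{j+1}(\xi)-U_{j+1}(\xi)$ is the sum of the four differences
\begin{align*}
&\psi_j(\Delta+E_j+L+L_j)-\psi_j(\Delta+E_j),\\
&\psi_j(\Delta+E_j)-\psi(U_j(z)+\Delta+E_j),\\
&\psi(U_j(z)+\Delta+E_j)-\psi(U_j(z)+\Delta),\\
&\psi(U_j(z)+\Delta)-\psi(U_j(\xi)).
\end{align*}
The first telescopes into at most $\ell^2$ products, each with a factor $L+L_j$, so its rank is $O(r)$. The fourth has rank at most $r$ by (\ref{e:res}). By (\ref{e:res}) and (\ref{e:neu}), the other two have total norm at most $T^{-\ell}+2T\|E_j\|_2\le T^{2j+2-\ell}$. Since $J$ is a constant, the claim follows.

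Therefore $I-T^cW_J(\xi)A(\xi)=-T^c(E_J+L_J)A(\xi)$ is within $T^{2c+2J-\ell}=T^{-a-1}$ of a matrix of rank $O(r)$.

It remains to round. The polynomial $T^cW_J$ is built from $H$, the $U_j(z)$, the $B_j$ and short scalars by a constant number of sums and products. All of these inputs have norm $T^{O(1)}$. So $T^cW_J$ has constant degree and norm $T^{O(1)}$, and errors in the inputs are magnified by at most $T^{O(1)}$. Using Proposition~\ref{p:dense}(a) with a large enough constant, we obtain a short $W$ with $|W-T^cW_J|\le T^{-a-c-1}$. This $W$ has the required property.
\end{proof}

\subsection{All frequencies}

We can now state the main result.

\begin{theorem}\label{t:main}
For every $\delta>0$ there is a randomized algorithm that, given any kernel $K$, any $n\ge k$ and any $\eps\in(0,1)$, computes $\sigma_j(P(\theta))$ to within $\eps\|M\|_2$ for every frequency $\theta$ and every $1\le j\le m$. In particular it computes all singular values of $M$, with multiplicity, to this accuracy. The output is always correct, and the expected time is bounded by (\ref{e:main}).
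\end{theorem}

The proof takes up the remainder of this section. The first task is to show that few centers are needed. For a finite nonempty set $Y\subset\R^d$, let $\mathcal P_i(Y)\subseteq\R^Y$ consist of the restrictions to $Y$ of real polynomials of degree at most $i$. Write $\dim_iY$ for its dimension. The next two lemmas are forms of known facts, and we include their short proofs.

\begin{lemma}\label{l:growth}
For $i\ge1$, we have $\dim_iY-\dim_{i-1}Y\le\frac di\dim_{i-1}Y$.
\end{lemma}

\begin{proof}
Order the monomials by degree, and then lexicographically. Call a monomial standard if, on $Y$, it is not a linear combination of earlier ones. There are $\dim_iY$ standard monomials of degree at most $i$, and divisors of standard monomials are standard. Let $S_i$ be the set of nonnegative integer vectors $(\beta_0,\dots,\beta_d)$ with sum $i$ for which $\xi_1^{\beta_1}\cdots\xi_d^{\beta_d}$ is standard. Then $|S_i|=\dim_iY$. Subtracting $1$ from a positive coordinate of a member of $S_i$ gives a member of $S_{i-1}$. Hence
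\[
i\,|S_i|=\sum_{\beta\in S_i}\sum_{l=0}^d\beta_l\le\sum_{\alpha\in S_{i-1}}\sum_{l=0}^d(\alpha_l+1)=(i+d)\,|S_{i-1}| .
\]
\end{proof}

\begin{lemma}\label{l:weights}
Suppose $|Y_0|\ge2\dim_\mu Y_0$. Then there are a nonempty $Y\subseteq Y_0$ and a positive diagonal matrix $D$ such that the orthogonal projection $\Pi$ of $\R^Y$ onto $D\mathcal P_\mu(Y)$ has all diagonal entries equal to $1/2$.
\end{lemma}

\begin{proof}
Take a minimal nonempty $Y\subseteq Y_0$ with $|Y|\ge2\dim_\mu Y$, and let $r=\dim_\mu Y\ge1$. Every nonempty proper subset $Y'$ has $\dim_\mu Y'\ge(|Y'|+1)/2$. Deleting one point shows that $|Y|=2r$.

Let $v_\xi\in\R^r$ list the values at $\xi$ of a basis of $\mathcal P_\mu(Y)$. For $y\in\R^Y$, put
\[
\Psi(y)=\log\det\Big(\sum_\xi e^{y_\xi}v_\xi v_\xi^\top\Big)-\frac12\sum_\xi y_\xi .
\]
Adding the same number to every $y_\xi$ does not change $\Psi$, so suppose $\min y=0$. Choose a basis $\mathcal B$ greedily from the $v_\xi$, in order of decreasing $y_\xi$. With $Y_u=\{\xi:y_\xi>u\}$, we have
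\[
\sum_{\xi\in\mathcal B}y_\xi=\int_0^{\max y}\dim_\mu Y_u\,du\ge\frac12\sum_\xi y_\xi+\frac12\max y .
\]
By the Cauchy--Binet formula, $\Psi(y)-\frac12\max y$ is bounded below independently of $y$. So $\Psi$ attains its minimum. At a minimizer, take $D=\mathrm{diag}(e^{y_\xi/2})$. Then $0=\partial\Psi/\partial y_\xi=\Pi_{\xi\xi}-\frac12$.
\end{proof}

For a tame family of size $s$, set
\[
\rho=\sqrt{s/R},\qquad\mu=c+4cdJR,\qquad R'=2(\mu+1)=O(R).
\]
A subset of $X$ is \emph{separated} if its points are pairwise at distance greater than $\rho$.

\begin{lemma}\label{l:pack}
A separated set has $O(R^d)$ points. A separated set contained in a line has fewer than $R'$ points.
\end{lemma}

\begin{proof}
We have $\dim_\mu Y_0\le\binom{\mu+d}d$ for every $Y_0$, and $\dim_\mu Y_0\le\mu+1$ if $Y_0$ lies in a line. So it suffices to show that a set $Y_0\subseteq X$ with $|Y_0|\ge2\dim_\mu Y_0$ is not separated.

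Take $Y$, $D$ and $\Pi$ from Lemma~\ref{l:weights}, and let $r=\dim_\mu Y$. Since $\|\Pi\|_F^2=r$ and $|Y|=2r$,
\begin{equation}\label{e:mass}
\sum_{\xi\ne\xi'}\Pi_{\xi\xi'}^2=r/2 .
\end{equation}
Let $\mathcal S_i=D\mathcal P_i(Y)\otimes\C^s$, so that $\hat\Pi=\Pi\otimes I$ projects onto $\mathcal S_\mu$. Let $\hat H$ and $\hat U_j$ be block diagonal, with blocks $H(\xi)$ and $U_j(\xi)$ for $\xi\in Y$.

Because $H$ has degree at most $c$, the invertible matrix $\hat H+t_jI$ maps $\mathcal S_{\mu-c}$ into $\mathcal S_\mu$. The matrix $\hat U_j$ maps the image back onto $\mathcal S_{\mu-c}\subseteq\mathcal S_\mu$. Thus $(I-\hat\Pi)\hat U_j\hat\Pi$ vanishes on this image and on $\mathcal S_\mu^\perp$. By Lemma~\ref{l:growth}, its rank is at most
\[
s(\dim_\mu Y-\dim_{\mu-c}Y)\le\frac{scdr}{\mu-c+1}\le\frac{sr}{4JR}.
\]
Its operator norm is at most $1$, so the same number bounds its squared Frobenius norm.

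The $(\xi,\xi')$ block of $\hat U_j\hat\Pi-\hat\Pi\hat U_j$ is $\Pi_{\xi\xi'}(U_j(\xi)-U_j(\xi'))$. Consequently
\[
\sum_{\xi\ne\xi'}\Pi_{\xi\xi'}^2\dist(\xi,\xi')^2
=\sum_{j<J}\|\hat U_j\hat\Pi-\hat\Pi\hat U_j\|_F^2
=2\sum_{j<J}\|(I-\hat\Pi)\hat U_j\hat\Pi\|_F^2\le\frac r2\,\rho^2 .
\]
Comparing with (\ref{e:mass}), two distinct points of $Y$ are at distance at most $\rho$.
\end{proof}

We cannot afford to send each point to its nearest center, because computing one distance takes matrix inversions. The next lemma computes distances at only a few points, and places the rest by a test that does not involve $A$.

\begin{lemma}\label{l:split}
Let $(A,X)$ be a tame family of size $s$, let $b$ be a positive integer constant, and let $s'=\lfloor T^5s/R\rfloor$. In expected time $O(R^7(s^\omega+|X|))$ one can partition $X$ into at most $TR^d$ classes, with every line meeting at most $TR$ of them, and find for each class a short polynomial $W$ and a short $s\times s'$ matrix $V$ with $V^*V\succeq I/2$, such that at every point of the class
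\begin{equation}\label{e:twogrid}
\big\|A^{-1}-W-V(V^*AV)^{-1}V^*(I-AW)\big\|_2\le T^{-b}.
\end{equation}
If $s'=0$, the term containing $V$ is absent.
\end{lemma}

\begin{proof}
Let $a=b+3c+2$. Choose a constant $c'$ such that $Z=I-WA$ is $c'$-short whenever $W$ comes from Lemma~\ref{l:center} with this $a$. Let $\gamma=T^{-a-c'}$. Let $v(\xi)\in\R^u$ list the monomials of degree at most $c'$; their number $u$ is a constant.

\emph{Centers and witnesses.} We maintain a set of centers in $X$, initially empty. Each center has a list of witnesses $\xi_1,\dots,\xi_g\in X$, and its \emph{hull} is
\[
\{\xi:v(\xi)^\top\Gamma^{-1}v(\xi)\le1\},\qquad\Gamma=\gamma^2I+\sum_{i=1}^g v(\xi_i)v(\xi_i)^\top .
\]
Membership can be tested exactly in time $\tO(1)$. Adding witnesses only enlarges a hull.

To \emph{probe} a point $\xi$, estimate its distance to every center to within $\rho/2$, using Proposition~\ref{p:dense}(a). If all estimates exceed $2\rho$, make $\xi$ a new center with itself as witness. Otherwise, add $\xi$ as a witness to each center whose estimate is at most $5\rho$ and whose hull does not contain $\xi$. A probe is \emph{productive} if it adds a center or a witness.

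The centers are separated, so there are $O(R^d)$ of them by Lemma~\ref{l:pack}. Every witness is within $6\rho$ of its center. A new witness lies outside the old hull, so it at least doubles $\det\Gamma$. Also $\det\Gamma\le(\tr\Gamma/u)^u\le(1+g)^u$. Hence $2^g\gamma^{2u}\le(1+g)^u$, which gives $g=O(\log T)$. There can thus be only $\tO(R^d)$ productive probes.

\emph{The partition.} Process the lines that meet $X$ one at a time. Let $Y$ be the set of unassigned points of $X$ on the current line. While $Y$ is nonempty, do the following. If some hull contains at least $|Y|/(2R')$ points of $Y$, assign these points to its center. If none does, probe a uniformly random point of $Y$. The classes are the nonempty sets of points assigned to the same center. Each line has at most $1+2R'\ln|X|\le TR$ assignment steps, so it meets at most $TR$ classes.

We claim that each probe is productive with probability at least $1/2$. By Lemma~\ref{l:pack}, applied to a maximal separated subset, $Y$ is covered by fewer than $R'$ balls of radius $\rho$. Suppose that a ball contains a point whose probe would be unproductive. That point is within $2.5\rho$ of some center $z$. So every point of the ball is within $4.5\rho$ of $z$, and has estimate at most $5\rho$. All unproductive points of the ball therefore lie in the hull of $z$, which contains fewer than $|Y|/(2R')$ points of $Y$. Summing over the balls proves the claim.

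The expected number of probes is thus $\tO(R^3)$, and each takes time $\tO(R^3s^\omega)$. The hull tests before each step take time $\tO(R^3|Y|)$. The expected total is $\tO(R^6(s^\omega+|X|))$.

\emph{The subspace.} Fix a center, compute its polynomial $W$ by Lemma~\ref{l:center}, and let $Z=I-WA$. From its final witnesses form $\mathcal Z=[Z(\xi_1)\ \cdots\ Z(\xi_g)]$. By Lemma~\ref{l:center}, $\mathcal Z$ is within $\sqrt g\,T^{-a}$ of a matrix of rank $O(gT^4s/R)$. This rank is at most $T^5s/R$, hence at most $s'$. So $S=\mathcal Z\mathcal Z^*$ has $\sigma_{s'+1}(S)\le gT^{-2a}$.

Apply Proposition~\ref{p:dense}(b) to $S$ with accuracy $T^{-2a}$. Since $\|\Omega^{-1}\|_2^2\le2$, we get $\sigma_{s'+1}(D)\le2(g+1)T^{-2a}$. Let $V$ consist of the columns of $\Omega$ that belong to the $s'$ diagonal entries of $D$ of largest modulus. Then $V^*V\succeq I/2$. Let $\Pi^\perp$ be the orthogonal projection onto the complement of the range of $V$. Since $\|\Omega\|_2^2\le3/2$,
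\[
\|\Pi^\perp\mathcal Z\|_2^2=\|\Pi^\perp S\Pi^\perp\|_2\le(3g+4)T^{-2a}.
\]
These computations take expected time $\tO(s^\omega)$ per center.

Now let $\xi$ be in the hull. Put $\beta_i=v(\xi_i)^\top\Gamma^{-1}v(\xi)$ and $w=\gamma\Gamma^{-1}v(\xi)$. Then $v(\xi)=\sum_i\beta_iv(\xi_i)+\gamma w$ and $\|\beta\|^2+\|w\|^2=v(\xi)^\top\Gamma^{-1}v(\xi)\le1$. It follows that $Z(\xi)=\sum_i\beta_iZ(\xi_i)+\gamma\sum_\alpha w_\alpha Z_\alpha$, and so
\begin{equation}\label{e:hull}
\|\Pi^\perp Z(\xi)\|_2\le\|\Pi^\perp\mathcal Z\|_2+\gamma|Z|\le T^{1-a}.
\end{equation}

\emph{The correction.} At such a point, let $Q=V(V^*AV)^{-1}V^*A$. Then $QV=V$. The matrix $Q$ depends on $V$ only through its range, and an orthonormal basis of the range shows that $\|Q\|_2\le T^{2c}$. The matrix in (\ref{e:twogrid}) equals
\[
(I-Q)(A^{-1}-W)=(I-Q)ZA^{-1}=(I-Q)\Pi^\perp ZA^{-1}.
\]
By (\ref{e:hull}), its norm is at most $(1+T^{2c})T^{1-a+c}\le T^{-b}$.
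\end{proof}

Each class, together with its matrix $V^*AV$, is again a tame family, so we can recurse.

\begin{lemma}\label{l:multi}
Let $(A,X)$ be a tame family of size $s$, with $X$ contained in $q$ lines. Let $C$ be a short $s\times s$ polynomial and $b$ a constant. One can compute, each to within $T^{-b}$,
\begin{enumerate}
\item[(a)] the numbers $\tr\big(C(\xi)A(\xi)^{-1}\big)$ for all $\xi\in X$, and
\item[(b)] the matrices $\sum_{\xi\in X}\xi^\alpha A(\xi)^{-1}$ for all monomials $\xi^\alpha$ of degree at most $b$.
\end{enumerate}
The expected time is $O(R^{49}(|X|+s^\omega))$ if $d=2$, and $O(R^{49}(|X|+s^\omega\min\{s,\sqrt q\}^{3-\omega}))$ if $d=3$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{l:split}, and on each class replace $A^{-1}$ by the approximation in (\ref{e:twogrid}). Its error is multiplied by at most $s|C|$ in (a) and by at most $|X|$ in (b). Both factors are $T^{O(1)}$, so a large enough constant in Lemma~\ref{l:split} makes the resulting errors at most $T^{-b}/2$.

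Consider a class $X'$ and let $A'=V^*AV$. For (a) we now need
\[
\tr(CW)+\tr(C'A'^{-1}),\qquad C'=V^*(I-AW)CV .
\]
The first term is a short scalar polynomial. We form it once and evaluate it in time $\tO(1)$ per point. The second term is problem (a) for $(A',X')$. For (b), write $I-AW=\sum_\beta F_\beta\xi^\beta$. The class contributes
\[
\sum_\beta\Big(\sum_{\xi\in X'}\xi^{\alpha+\beta}\Big)W_\beta
+\sum_\beta V\Big(\sum_{\xi\in X'}\xi^{\alpha+\beta}A'(\xi)^{-1}\Big)V^*F_\beta .
\]
This requires scalar power sums and problem (b) for $(A',X')$. Errors in the recursive answers are magnified by $T^{O(1)}$ in total. We therefore recurse with a larger constant $b$, which covers both the higher degrees and the remaining error allowance $T^{-b}/2$. The work outside the recursive calls is within the time bound of Lemma~\ref{l:split}.

The recursion stops when $s'=0$. At depth $j$ the size is at most $s(T^5/R)^j\le T^{h^2-(h-5)j}$. As $h\ge11$, families occur only at depths $j<2h$. The constants at each depth are determined by those at the previous depth, so they all remain constants.

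The point sets at depth $j$ are disjoint. There are at most $(TR^d)^j$ of them. There are also at most $q(TR)^j$, since each line meets at most $(TR)^j$. So the sum of the $\omega$th powers of the sizes at depth $j$ is at most
\[
T^{16j}s^\omega\cdot\min\{R^{dj},qR^j\}R^{-\omega j}.
\]
If $d=2$, the factor after the dot is at most $1$. If $d=3$, it is at most $\min\{R^j,\sqrt q\}^{3-\omega}$, as one sees by treating $R^j\le\sqrt q$ and $R^j>\sqrt q$ separately. Moreover $R^j\le T^{5j}s$ at every depth that occurs, so this is at most $T^{5j}\min\{s,\sqrt q\}^{3-\omega}$. Since $T^{21j}\le R^{42}$, summing the time bound of Lemma~\ref{l:split} over all families proves the lemma.
\end{proof}

The last lemma lets us count eigenvalues with traces. Let $\tau=T^{-4h^2}$, so that $\tau\le T^{-h^2}N^{-3}$.

\begin{lemma}\label{l:sign}
In time $\tO(1)$ one can find $O(\log^2T)$ pairs of short positive numbers $w_l,\zeta_l$ such that $\phi(x)=\sum_l w_lx/(x^2+\zeta_l)$ satisfies $|\phi(x)|\le1+\tau$ for all real $x$, and $|\phi(x)-\mathrm{sign}(x)|\le\tau$ for $\tau\le|x|\le2$.
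\end{lemma}

\begin{proof}
By symmetry, take $x>0$. Let $\eta=1/\ln(1/\tau)$. The Fourier transform of $\mathrm{sech}$ at $y$ is $\pi\,\mathrm{sech}(\pi y/2)$. Poisson summation therefore gives, uniformly in $x$,
\[
\frac{2\eta}\pi\sum_{l\in\mathbb Z}\frac{e^{l\eta}x}{x^2+e^{2l\eta}}
=\frac\eta\pi\sum_{l\in\mathbb Z}\mathrm{sech}(l\eta-\ln x)=1+O(e^{-\pi^2/\eta})=1+O(\tau^2).
\]
Keep the terms with $\tau^3\le e^{l\eta}\le\tau^{-2}$. The discarded terms are positive, and for $\tau\le x\le2$ their sum is $O(\tau^2)$. Round $2\eta e^{l\eta}/\pi$ and $e^{2l\eta}$, with relative error at most $\tau^2$, to obtain $w_l$ and $\zeta_l$. This changes each term by a factor $1+O(\tau^2)$.
\end{proof}

\noindent{\bf Proof (of Theorem~\ref{t:main})}:
Rescale $K$ by a power of two so that its largest entry has modulus between $1/(8k^2m)$ and $1/(2k^2m)$. Then $\sum_p\|K_p\|_2\le1/2$. Every entry of $K$ is an entry of $M$, so $\eps\|M\|_2\ge1/(8N^2)$. An error of $O(\sqrt m\,\tau)$ is therefore acceptable.

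\emph{Polynomial patches.} Let $\nu$ be the power of two in $[16kT,32kT)$. Cut $[0,1)^2$ into $\nu^2$ square patches. In the patch with corner $\theta_0$, write $\theta=\theta_0+x/\nu$ with $x\in[0,1)^2$. Then
\begin{equation}\label{e:taylor}
P(\theta)=\sum_\alpha x^\alpha\sum_p e^{2\pi\ii\langle p,\theta_0\rangle}\,\frac{(2\pi\ii p/\nu)^\alpha}{\alpha!}K_p .
\end{equation}
Since $4\pi k/\nu\le1/T$, the coefficients of degree $i$ have total norm at most $T^{-i}/2$. Truncate at degree $4h^2+1$, and round the coefficients and the coordinates $x$ of the frequencies finely enough. In each patch this gives a short polynomial $\tilde P$ and distinct short points $x$, one per frequency, with $\|\tilde P(x)-P(\theta)\|_2\le\tau$. For each $\alpha$, the coefficients for all patches come from $m^2$ FFTs of size $\nu\times\nu$. So this step takes time $\tO(\nu^2m^2+n^2)$. Put
\[
G(x)=\begin{pmatrix}0&\tilde P(x)\\ \tilde P(x)^*&0\end{pmatrix}.
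\]
At our points $\|G(x)\|_2\le1$. For $j\le m$, the $j$th largest eigenvalue $\lambda_j(x)$ of $G(x)$ is $\sigma_j(\tilde P(x))$, which is within $\tau$ of $\sigma_j(P(\theta))$.

\emph{Bisection.} For $\lambda\in[0,1]$, let $\chi(x,\lambda)$ be any number within $\tau$ of $m+\frac12\tr\phi(G(x)-\lambda I)$. Applying Lemma~\ref{l:sign} to each of the $2m$ eigenvalues gives
\begin{equation}\label{e:count}
\#\{i:\lambda_i(x)\ge\lambda+\tau\}-2m\tau\le\chi(x,\lambda)\le\#\{i:\lambda_i(x)>\lambda-\tau\}+2m\tau .
\end{equation}
So $\chi(x,\lambda)\ge j-\frac12$ implies $\lambda_j(x)>\lambda-\tau$, and $\chi(x,\lambda)<j-\frac12$ implies $\lambda_j(x)<\lambda+\tau$. Bisecting $[0,1]$ with this test maintains an interval within distance $\tau$ of $\lambda_j(x)$. After $\log_2(1/\tau)$ rounds, we know $\sigma_j(P(\theta))$ to within $3\tau$.

\emph{Time.} Consider a patch with $q\ge1$ frequencies, and note that $q\le(n/\nu+1)^2\le(2n/k)^2$. Run its $qm$ bisections together. One round needs $\chi$ on a set $X$ of at most $qm$ short points $(x,\lambda)\in[0,1]^3$, which lie on $q$ lines. For each $l$, apply Lemma~\ref{l:multi}(a) with
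\[
A(x,\lambda)=(G(x)-\lambda I)^2+\zeta_lI,\qquad C(x,\lambda)=w_l(G(x)-\lambda I).
\]
Here $(A,X)$ is a tame family of size $2m\le T^{h^2}$. There are $O(\log^3T)$ calls per patch and $O(k^2T^2)$ patches, and the numbers $q$ sum to $n^2$. The expected total is
\[
O\Big(R^{50}\big(n^2m+k^2m^\omega\min\{m,n/k\}^{3-\omega}\big)\Big).
\]
Since $R^{50}=O(N^\delta)$, this is (\ref{e:main}). \hfill$\Box$

\section{Regularization}\label{s:reg}

Sedghi et al.\ regularize a layer in two steps. They project it onto the operator-norm ball of radius $\kappa$, and then cut the resulting kernel back to $k\times k$. Let $P_\kappa(\theta)$ be $P(\theta)$ with each singular value $\sigma$ replaced by $\min\{\sigma,\kappa\}$. The kernel that their procedure returns is
\[
K^{\kappa}_p=\frac1{n^2}\sum_\theta e^{-2\pi\ii\langle p,\theta\rangle}P_\kappa(\theta),\qquad p\in\{0,\dots,k-1\}^2 .
\]
They compute it with $n^2$ SVDs. Here the threshold is the same at all frequencies, so $\lambda$ need not be a variable, and the cheaper case $d=2$ of Lemma~\ref{l:multi} applies. The same is true when only one singular value of $M$ is wanted.

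\begin{theorem}\label{t:reg}
For every $\delta>0$, each of the following can be computed to within $\eps\|M\|_2$, for any kernel, in expected time $O((n^2+k^2m^\omega)N^\delta)$:
\begin{enumerate}
\item[(a)] $\sigma_j(M)$ for any one given $j\le n^2m$, and in particular $\|M\|_2$;
\item[(b)] all the matrices $K_p^\kappa$, for any given $\kappa\ge0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Use the scaling, the patches and the polynomials $G$ from the proof of Theorem~\ref{t:main}. For a fixed short $\lambda$, the polynomial $A(x)=(G(x)-\lambda I)^2+\zeta_lI$ and the points of a nonempty patch form a tame family with $d=2$. Applying Lemma~\ref{l:multi} $\tO(1)$ times in every such patch takes expected time $O(R^{50}(n^2+k^2m^\omega))$.

For (a), sum (\ref{e:count}) over all frequencies. Since $2n^2m\tau<1/2$, the same bisection applies to the summed count. It finds the $j$th largest of all the eigenvalues, and hence $\sigma_j(M)$ to within $3\tau$. Each round uses a single value of $\lambda$.

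For (b), rescale $\kappa$ along with $K$. We may assume that $\kappa\le1$ and, at the price of an error $\tau$, that $\kappa$ is short. Let $f(y)=\frac12(|y+\kappa|-|y-\kappa|)$. This function is odd and equals $\min\{y,\kappa\}$ for $y\ge0$. So $P_\kappa$ is the upper right block of $f$ applied to $\left(\begin{smallmatrix}0&P\\P^*&0\end{smallmatrix}\right)$. A $1$-Lipschitz function is $1$-Lipschitz on Hermitian matrices in Frobenius norm. Hence the upper right block of $f(G(x))$ is within $O(\sqrt m\,\tau)$ of $P_\kappa(\theta)$.

By Lemma~\ref{l:sign}, for $|y|\le2$,
\[
|y|=y\phi(y)+O(\tau)=\sum_l w_l\Big(1-\frac{\zeta_l}{y^2+\zeta_l}\Big)+O(\tau).
\]
Apply Lemma~\ref{l:multi}(b) with $\lambda=\pm\kappa$. In a patch with corner $\theta_0$ and $q$ frequencies, this gives the moments
\[
\Phi_\alpha(\theta_0)=\sum_x x^\alpha f(G(x))
\]
of degree at most $4h^2+1$, each to within $O(q\tau)$. Expand the exponential in the definition of $K_p^\kappa$ as in (\ref{e:taylor}). Up to an error $O(\sqrt m\,\tau)$, the matrix $K_p^\kappa$ is the upper right block of
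\[
\frac1{n^2}\sum_{|\alpha|\le4h^2+1}\frac{(-2\pi\ii p/\nu)^\alpha}{\alpha!}\sum_{\theta_0}e^{-2\pi\ii\langle p,\theta_0\rangle}\Phi_\alpha(\theta_0).
\]
The inner sums, for all $p$, are $O(m^2)$ FFTs of size $\nu\times\nu$. They take time $\tO(k^2T^2m^2)$, which is within the stated bound.
\end{proof}

\section*{References}
\begin{small}
\begin{list}{}{\leftmargin1em \itemindent-1em \itemsep0pt}
\item Y. Abbasi-Yadkori, D. P\'al and C. Szepesv\'ari. Improved algorithms for linear stochastic bandits. NIPS, 2011.
\item J. Banks, J. Garza-Vargas, A. Kulkarni and N. Srivastava. Pseudospectral shattering, the sign function, and diagonalization in nearly matrix multiplication time. \emph{Found. Comput. Math.}, 2023.
\item F. Barthe. On a reverse form of the Brascamp--Lieb inequality. \emph{Invent. Math.}, 1998.
\item A. van Betteray, M. Rottmann and K. Kahl. LFA applied to CNNs: efficient singular value decomposition of convolutional mappings by local Fourier analysis. arXiv:2506.05617, 2025.
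\item A. Bibi, B. Ghanem, V. Koltun and R. Ranftl. Deep layers as stochastic solvers. ICLR, 2019.
\item B. Chazelle. Cutting hyperplanes for divide-and-conquer. \emph{Discrete Comput. Geom.}, 1993.
\item B. Delattre, Q. Barth\'elemy, A. Araujo and A. Allauzen. Efficient bound of Lipschitz constant for convolutional layers by Gram iteration. arXiv:2305.16173, 2023.
\item B. Delattre, Q. Barth\'elemy and A. Allauzen. Spectral norm of convolutional layers with circular and zero paddings. arXiv:2402.00240, 2024.
\item J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. \emph{J. Comput. Syst. Sci.}, 2002.
\item E. Grishina, M. Gorbunov and M. Rakhuba. Tight and efficient upper bound on spectral norm of convolutional layers. arXiv:2409.11859, 2024.
\item W. Hackbusch. \emph{Multi-Grid Methods and Applications}. Springer, 1985.
\item D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{J. Combin. Theory A}, 1995.
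\item E. Kaltofen and G. Villard. On the complexity of computing determinants. \emph{Comput. Complexity}, 2004.
\item F. S. Macaulay. Some properties of enumeration in the theory of modular systems. \emph{Proc. London Math. Soc.}, 1927.
\item OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.
\item V. Pan and J. Reif. Efficient parallel solution of linear systems. STOC, 1985.
\item H. Sedghi, V. Gupta and P. M. Long. The singular values of convolutional layers. ICLR, 2019. arXiv:1805.10408.
\item A. Senderovich, E. Bulatova, A. Obukhov and M. Rakhuba. Towards practical control of singular values of convolutional layers. NeurIPS, 2022.
\item R. Shah. Fast Hermitian diagonalization with nearly optimal precision. SODA, 2025.
\item S. Singla and S. Feizi. Fantastic four: differentiable bounds on singular values of convolution layers. ICLR, 2021.
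\item F. Stenger. \emph{Numerical Methods Based on Sinc and Analytic Functions}. Springer, 1993.
\item G. Villard. On computing the determinant over a ring. arXiv:2611.07786, 2026.
\item D. Voiculescu. Some results on norm-ideal perturbations of Hilbert space operators. \emph{J. Operator Theory}, 1979.
\item X. Yi. Asymptotic singular value distribution of linear convolutional layers. arXiv:2006.07117, 2020.
\end{list}
\end{small}

\end{document}
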